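\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}

\begin{document}

\title{Reachability and Schedulability in Weak Singular Hybrid Automata:\\
  A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A singular hybrid automaton is a finite automaton with real-valued variables
  that change at a constant rate in each mode.
  It is called weak if, inside each strongly connected component, the modes
  share one bounded, open, and convex invariant, and the transitions neither
  test nor reset the variables.
  Krishna, Mathur, and Trivedi showed that reachability and schedulability are
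  NP-complete for this class, the number of variables being part of the input.
  In this paper we give a short and complete proof of their theorem.
  Both upper bounds come from a single lemma on accelerated steps, and the
  argument needs no appeal to Farkas' lemma.
  Both lower bounds come from a single automaton in which every rate is zero.
  Since all of its constants lie in $\{-1,0,1,2\}$, it also shows that the two
  problems are NP-complete in the strong sense.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Hybrid automata~\cite{ACHH93} describe systems in which a finite controller
drives continuously changing quantities.
Among the simplest are the \emph{singular hybrid automata} (SHA), where every
mode prescribes a constant rate vector.
Even for these, Henzinger et al.~\cite{HKPV98} proved reachability undecidable.
The picture changes when the controller may switch modes at will and only has to
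keep the variables in one convex polytope.
For such \emph{constant-rate multi-mode systems} (CMS), Alur, Trivedi, and
Wojtczak~\cite{ATW12} gave polynomial-time algorithms for reachability and for
schedulability, which asks for a run of infinite duration.

Krishna, Mathur, and Trivedi~\cite{KMT14} introduced \emph{weak singular hybrid
automata} (WSHA) as a model between these two.
A WSHA consists of several CMS with bounded and open invariants, joined
acyclically by transitions that may test and reset the variables.
Their central result~\cite[Theorem~5]{KMT14} is that reachability and
schedulability are NP-complete for WSHA.

A small example shows why a run cannot serve as the certificate.
Take two freely switchable modes with rates $(1,1)$ and $(1,-1)$, confined to the
corridor $-1<x<2^k+1$, $-1<y<1$.
Travelling from $(0,0)$ to $(2^k,0)$ takes $2^k$ time units, and the mode must
change before two time units have passed, so more than $2^{k-1}$ steps are
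needed.
Yet the journey has a short summary: spend $2^{k-1}$ time units in each mode.
We call such a summary, followed by one transition, a \emph{leap}.

We reprove the theorem of~\cite{KMT14} from one lemma, which says that leaps
describe exactly the nonempty runs that stay in one CMS until their last
transition.
Every finite run is then a short sequence of leaps, and schedulability asks for
one more leap that returns to its starting point.
For hardness we observe that no continuous behavior is needed: optional resets
turn the all-ones vector into an arbitrary $0/1$ vector, so reachability contains
$0/1$ integer programming.
This gives NP-hardness in the strong sense, whereas the reduction
in~\cite{KMT14} relies on rates written in binary.
Table~\ref{table:comparison} compares the two proofs.

\begin{table}[t]
  \centering
  \begin{tabular}{p{2.7cm} p{4.8cm} p{4.2cm}}
    \hline
    Ingredient & Proof in~\cite{KMT14} & This paper \\
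    \hline
    Building runs & one scaling argument for each of the two problems
      & one convexity identity \newline (Lemma~\ref{lem:leap}) \\
    \hline
    Non-Zeno runs & Farkas' lemma
      & the average rate tends to $\vzero$ \\
    \hline
    NP-membership & run types and two linear programs
      & at most $|M|+1$ leaps, for $|M|$ modes \\
    \hline
    NP-hardness & subset sum, with three auxiliary variables and an analysis
      forcing unit delays
      & a chain of optional resets; \newline delays play no role \\
    \hline
  \end{tabular}
  \vspace{1em}
  \caption{The two proofs of NP-completeness}
  \label{table:comparison}
  \vspace{-2em}
\end{table}

\medskip
\noindent{\bf Related work}.
Our upper bound keeps the plan of~\cite{KMT14}, which is to guess the transitions
between components and then solve a linear program.
In that paper the correctness of the two linear programs is asserted by analogy
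with CMS; here we prove everything that is needed.
The geometric ideas are due to Alur et al.~\cite{ATW12}.
They showed that in the interior of a convex polytope a CMS can realize any
nonnegative combination of its rates, by repeating a scaled-down schedule, and
that it is schedulable exactly when some convex combination of its rates is zero.
Lemmas~\ref{lem:leap} and~\ref{lem:short}(b) are versions of these two facts.

Krishna et al.~\cite{KKSTT17} spell out the round-robin schedule that we use, and
chain accelerated moves through convex cells to plan motion among obstacles.
Treating many steps as one goes back at least to Boigelot and
Wolper~\cite{BW94}.
Blondin, Offtermatt, and Sansfa\c{c}on-Buchanan~\cite{BOS23} prove
NP-completeness for a fragment of temporal logic over CMS.
Their setting has closed zones and no resets, and their proof uses Farkas' lemma
and a logic developed for continuous Petri nets.
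Encoding an NP-complete problem by a chain of binary choices is a standard
device.
Laroussinie, Markey, and Schnoebelen~\cite{LMS04} use it, with constants in
binary, to reduce subset sum to reachability in two-clock timed automata.

Section~\ref{sec:prelim} fixes notation and states the two classical results on
which we rely.
Section~\ref{sec:wsha} defines WSHA and contains the whole proof.

\section{Preliminaries}
\label{sec:prelim}

A \emph{valuation} of the variables $X=\{x_1,\dots,x_n\}$ is a point
$\nu\in\Real^n$.
For $R\subseteq X$, the valuation $\nu[R{:=}0]$ is zero on $R$ and agrees with
$\nu$ elsewhere.
A \emph{constraint} is a finite conjunction of linear equations and strict or
non-strict linear inequalities with rational coefficients.
We identify it with its set of solutions, which is convex, and call it a
\emph{polytope} if this set is bounded.
The constraint $\top$ is all of $\Real^n$.
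We write $\vzero$ and $\vone$ for the all-zeros and all-ones vectors.
Numbers in the input are rational and given in binary.

\subsection{Singular Hybrid Automata}

We follow~\cite{KMT14}, but omit the action labels, which only serve to name
transitions.

\begin{definition}[Singular Hybrid Automata]
  An SHA $\Hh=(M,M_0,X,\Delta,I,F)$ consists of
  \begin{itemize}
  \item finite sets of \emph{modes} $M$, \emph{initial modes} $M_0\subseteq M$,
    and \emph{variables} $X$;
  \item a finite set $\Delta$ of \emph{transitions} $(m,G,R,m')$, each with a
    source $m\in M$, a constraint $G$ as \emph{guard}, a \emph{reset set}
    $R\subseteq X$, and a destination $m'\in M$;
  \item for each mode $m$, a constraint $I(m)$ as \emph{invariant} and a
    \emph{rate} $F(m)\in\Rat^n$.
  \end{itemize}
\end{definition}

A \emph{configuration} is a pair $(m,\nu)$ with $\nu\in I(m)$.
There is a \emph{step} with \emph{delay} $t\geq 0$ from a configuration $(m,\nu)$
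to a configuration $(m',\nu')$, along a transition $(m,G,R,m')$, if
\begin{equation}
  \label{eq:step}
  \mu:=\nu+t\,F(m)\in I(m)\cap G \qquad\text{and}\qquad \nu'=\mu[R{:=}0].
\end{equation}
By convexity, the invariant then holds throughout the delay.
A \emph{run} is a finite (possibly empty) or infinite sequence of consecutive
steps.
Its \emph{duration} is the sum of its delays, and it is \emph{non-Zeno} if its
duration is infinite.

\subsection{Reachability and Schedulability}

Let an SHA $\Hh$ and a starting valuation $\nu_0$ be given.
A configuration is \emph{initial} if it has the form $(m_0,\nu_0)$ with
$m_0\in M_0$, and \emph{reachable} if a finite run leads to it from an initial
configuration.
We study two problems.
\begin{itemize}
\item {\bf Reachability}.
  Given also a polytope $\Tt$, is there a reachable configuration $(m,\nu)$ with
  $\nu\in\Tt$?
\item {\bf Schedulability}.
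  Is there a non-Zeno run from an initial configuration?
\end{itemize}

We use two classical results.
First, linear programs with rational data can be solved in polynomial
time~\cite{Kha79,Sch86}.
This covers strict inequalities, because $Ay\leq b$, $Cy<d$ has a solution
exactly when the maximum of $\varepsilon$ subject to $Ay\leq b$,
$Cy+\varepsilon\vone\leq d$, $\varepsilon\leq 1$ exists and is positive.
Second, the \emph{exact cover} problem is NP-complete~\cite{Kar72}: given a $0/1$
matrix $A$ with $n$ columns, decide whether $Ax=\vone$ for some $x\in\{0,1\}^n$.

\section{Weak Singular Hybrid Automata}
\label{sec:wsha}

\subsection{Syntax and Accelerated Semantics}

Suppose that each mode of an SHA is assigned a \emph{rank} in $\Nat$.
The \emph{block} $[m]$ is the set of modes with the same rank as $m$.
A transition, or a step along it, is \emph{internal} if its source and
destination lie in the same block.

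\begin{definition}[Weak Singular Hybrid Automata~\cite{KMT14}]
  An SHA is \emph{weak} if ranks can be assigned so that
  \begin{itemize}
  \item no transition lowers the rank;
  \item the modes of each block share one invariant, which is bounded and open;
  \item internal transitions have guard $\top$ and an empty reset set, and each
    block is strongly connected by them.
  \end{itemize}
\end{definition}

Thus the blocks are the strongly connected components of the transition graph,
and can be computed in polynomial time.
A block may be a single mode without a self-loop.
Every run has at most $|M|-1$ steps that are not internal, since each of them
raises the rank.

A leap is defined like the step~\eqref{eq:step}, except that the whole block takes
the place of the current mode.

\begin{definition}[Leaps]
  There is a \emph{leap} of duration $t$ from a configuration $(m,\nu)$ to a
  configuration $(m',\nu')$, along a transition $\delta=(q,G,R,m')$ with
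  $q\in[m]$, if there are times $t_p\geq 0$, for $p\in[m]$, with sum $t$ such
  that
  \begin{equation}
    \label{eq:leap}
    \mu:=\nu+\sum_{p\in[m]}t_p\,F(p)\in I(m)\cap G
    \qquad\text{and}\qquad \nu'=\mu[R{:=}0].
  \end{equation}
\end{definition}

\begin{lemma}
  \label{lem:leap}
  A WSHA has a leap of duration $t$ from $c$ to $c'$ if and only if it has a
  nonempty finite run of duration $t$ from $c$ to $c'$ in which every step,
  except perhaps the last, is internal.
\end{lemma}

\begin{proof}
  Let $c=(m,\nu)$.
  Such a run spends all its time in $[m]$ and resets nothing before its last
  transition $\delta$.
  So~\eqref{eq:leap} holds with $t_p$ the total delay in mode~$p$.

  Conversely, take a leap as in~\eqref{eq:leap}.
  Write $[m]=\{p_1,\dots,p_k\}$ and $w_i=\sum_{h\leq i}t_{p_h}F(p_h)$ for
  $0\leq i\leq k$, so that $w_k=\mu-\nu$.
  The set $I(m)$ is open and contains $\nu$ and $\mu$.
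  Hence there is an integer $N\geq 1$ such that it contains $\nu+w_i/N$ and
  $\mu+w_i/N$ for all $i$.

  Internal steps with delay zero lead from any mode of $[m]$ to any other
  without changing the valuation.
  Using them, perform $N$ rounds, each of which visits $p_1,\dots,p_k$ in order
  and waits for time $t_{p_i}/N$ in $p_i$.
  (If $k=1$, the waits merge into one delay.)
  After $j<N$ full rounds and $i\leq k$ further waits, the valuation is
  \[
    \nu+\frac{j}{N}(\mu-\nu)+\frac{w_i}{N}
    \;=\;\Bigl(1-\frac{j}{N}\Bigr)\Bigl(\nu+\frac{w_i}{N}\Bigr)
    +\frac{j}{N}\Bigl(\mu+\frac{w_i}{N}\Bigr),
  \]
  which lies in $I(m)$ by convexity.
  So the rounds respect the invariant of the block, last for time $t$, and end
  at $\mu$.
  Finally, move to $q$ and take $\delta$, with no further delay.
  \qed
\end{proof}

\subsection{NP-Completeness}

\begin{lemma}
  \label{lem:short}
  The following hold for every WSHA and starting valuation.
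  \begin{itemize}
  \item[(a)] A configuration is reachable if and only if a sequence of at most
    $|M|$ leaps leads to it from an initial configuration.
  \item[(b)] There is a non-Zeno run from an initial configuration if and only
    if some reachable configuration has a leap of duration $1$ to itself.
  \end{itemize}
\end{lemma}

\begin{proof}
  For both ``if'' directions, replace leaps by runs using Lemma~\ref{lem:leap};
  in~(b), repeat the run of duration $1$ forever.
  We prove the converses.

  (a) Cut a finite run after each step that is not internal.
  This leaves at most $|M|$ nonempty pieces, and each gives a leap by
  Lemma~\ref{lem:leap}.

  (b) In a non-Zeno run, choose an internal step after which all steps are
  internal.
  Let $\delta$ be its transition and $c=(m,\nu)$ the configuration it reaches.
  Suppose that the next $j$ steps take time $T_j$ and end at the valuation
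  $\mu_j$.
  Once $T_j>0$, the average rate $(\mu_j-\nu)/T_j$ lies in the convex hull of
  $\{F(p):p\in[m]\}$.
  It tends to $\vzero$, because $\mu_j$ stays in the bounded set $I(m)$ and
  $T_j\to\infty$.
  The convex hull of a finite set is closed, so $\sum_{p\in[m]}t_pF(p)=\vzero$
  for some $t_p\geq0$ with sum $1$.
  Since $\delta$ is internal and has destination $m$, these times give a leap
  from $c$ to $c$ along $\delta$.
  \qed
\end{proof}

\begin{theorem}
  \label{thm:main}
  Reachability and schedulability are NP-complete for WSHA, the number of
  variables being part of the input.
  They remain NP-hard when all rates are zero and all constants lie in
  $\{-1,0,1,2\}$.
\end{theorem}

\begin{proof}
  {\bf Membership}.
  Guess a mode $m_0\in M_0$ and transitions $\delta_1,\dots,\delta_\ell$ with
  $0\leq\ell\leq|M|+1$.
  Let $m_j$ be the destination of $\delta_j$, and check that the source of
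  $\delta_j$ lies in $[m_{j-1}]$.
  Consider the statement that
  \[
    (m_0,\nu_0),\ (m_1,\nu_1),\ \dots,\ (m_\ell,\nu_\ell)
  \]
  are configurations linked by leaps along $\delta_1,\dots,\delta_\ell$.
  It consists of the conditions $\nu_j\in I(m_j)$ and $\ell$ copies
  of~\eqref{eq:leap}.
  It is therefore a linear system of polynomial size, whose unknowns are
  $\nu_1,\dots,\nu_\ell$ and the times of each leap.
  For reachability, add $\nu_\ell\in\Tt$.
  For schedulability, require instead that $\ell\geq1$, that
  $(m_\ell,\nu_\ell)=(m_{\ell-1},\nu_{\ell-1})$, and that the last leap has
  duration $1$.
  Accept if the system has a solution, which can be tested in polynomial time.
  By Lemmas~\ref{lem:leap} and~\ref{lem:short}, some guess is accepted exactly
  when the instance is positive.

  \smallskip
  \noindent{\bf Hardness}.
  Given an instance $A$ of exact cover with $n$ columns, let
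  \[
    \Tt=\{x\in[0,1]^n : Ax=\vone\}.
  \]
  The automaton, shown in Figure~\ref{fig:hard}, has modes $q_0,\dots,q_{n+1}$,
  all with rate $\vzero$ and invariant $(-1,2)^n$.
  For $1\leq i\leq n$ there are two transitions from $q_{i-1}$ to $q_i$ with
  guard $\top$: one resets $x_i$, and the other resets nothing.
  There is also a transition from $q_n$ to $q_{n+1}$ with guard $\Tt$, and a
  self-loop on $q_{n+1}$ with guard $\top$, both without resets.
  Giving $q_i$ rank $i$ shows that the automaton is weak.

  Start in $(q_0,\vone)$.
  Every reachable valuation lies in $\{0,1\}^n$, and all of $\{0,1\}^n$ is
  reachable in mode $q_n$.
  Hence $\Tt$ is reachable exactly when $Ax=\vone$ has a $0/1$ solution, and the
  same holds for the mode $q_{n+1}$.
  Every infinite run must enter $q_{n+1}$, and once there it can take the
  self-loop forever with delay $1$.
  So this one automaton reduces exact cover to both problems.
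  \qed
\end{proof}

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[->,>=stealth,semithick,
      mode/.style={draw,circle,fill=black!10,minimum size=2.7em,inner sep=0pt}]
    \node[mode] (a) at (0,0) {$q_0$};
    \node[mode] (b) at (2.2,0) {$q_1$};
    \node[minimum size=2.7em] (c) at (4.4,0) {$\cdots$};
    \node[mode] (d) at (6.6,0) {$q_n$};
    \node[mode] (e) at (9,0) {$q_{n+1}$};
    \draw (-1,0) -- (a);
    \path (a) edge[bend left] node[above] {$x_1{:=}0$} (b)
          (a) edge[bend right] (b)
          (b) edge[bend left] node[above] {$x_2{:=}0$} (c)
          (b) edge[bend right] (c)
          (c) edge[bend left] node[above] {$x_n{:=}0$} (d)
          (c) edge[bend right] (d)
          (d) edge node[above] {$x\in\Tt$} (e)
          (e) edge[loop right] (e);
  \end{tikzpicture}
  \caption{The WSHA for exact cover. All variables start at $1$ and have
    rate $0$.}
  \label{fig:hard}
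\end{figure}

\begin{remark}
  As in the definition in~\cite{KMT14}, a nonempty finite run ends with a
  transition.
  The theorem also holds if a run may end with a delay.
  For the upper bound on reachability, first give every mode a self-loop with
  guard $\top$ and no resets; the automaton stays weak.
  Schedulability is not affected by this convention, and neither is the lower
  bound, since its rates are zero.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof that reachability and schedulability are NP-complete for
weak singular hybrid automata, and showed that both remain hard without large
constants or continuous change.
The proof isolates the role of the assumptions on invariants: openness and
convexity turn a leap into a run, and boundedness turns a non-Zeno run into a
leap from a configuration to itself.
The model-checking and undecidability results of~\cite{KMT14} are not treated
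here.

\begin{thebibliography}{99}

\bibitem{ACHH93}
R.~Alur, C.~Courcoubetis, T.~A. Henzinger, and P.-H. Ho.
Hybrid automata: An algorithmic approach to the specification and verification
of hybrid systems.
In {\em Hybrid Systems}, LNCS 736, pages 209--229. Springer, 1993.

\bibitem{ATW12}
R.~Alur, A.~Trivedi, and D.~Wojtczak.
Optimal scheduling for constant-rate multi-mode systems.
In {\em HSCC}, pages 75--84. ACM, 2012.

\bibitem{BOS23}
M.~Blondin, P.~Offtermatt, and A.~Sansfa\c{c}on-Buchanan.
Verifying linear temporal specifications of constant-rate multi-mode systems.
In {\em LICS}, 2023. arXiv:2304.13816.

\bibitem{BW94}
B.~Boigelot and P.~Wolper.
Symbolic verification with periodic sets.
In {\em CAV}, LNCS 818, pages 55--67. Springer, 1994.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya.
What's decidable about hybrid automata?
{\em Journal of Computer and System Sciences}, 57:94--124, 1998.

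\bibitem{Kar72}
R.~M. Karp.
Reducibility among combinatorial problems.
In {\em Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{Kha79}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
{\em Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem{KKSTT17}
S.~N. Krishna, A.~Kumar, F.~Somenzi, B.~Touri, and A.~Trivedi.
The reach-avoid problem for constant-rate multi-mode systems.
In {\em ATVA}, 2017. arXiv:1707.04151.

\bibitem{KMT14}
S.~N. Krishna, U.~Mathur, and A.~Trivedi.
Weak singular hybrid automata.
In {\em FORMATS}, 2014. We refer to the version with appendix, arXiv:1311.3826.

\bibitem{LMS04}
F.~Laroussinie, N.~Markey, and Ph.~Schnoebelen.
Model checking timed automata with one or two clocks.
In {\em CONCUR}, LNCS 3170, pages 387--401. Springer, 2004.

\bibitem{Sch86}
A.~Schrijver.
{\em Theory of Linear and Integer Programming}, Chapter~13. Wiley, 1986.

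\end{thebibliography}

\end{document}
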